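\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hX}{\hat X}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}

\title{Asynchronous Decentralized SGD without Random Clocks:\\
Skipping Small Updates Restores the Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-blocking decentralized SGD lets each node run at its own pace, but its spectral-gap guarantees typically assume that the next node to act is random. We ask what remains of these guarantees when an adversary decides who acts, while partners are still chosen at random. For SwarmSGD, the loss can be nearly linear in the number of nodes $n$. We construct degree-three expanders on which \emph{extra} activations raise the time needed to halve the disagreement from $O(1)$ to $\Omega(n/\log n)$ asynchronous rounds, and we prove that this is tight up to the logarithm. Our main result is that a single comparison removes the loss. The initiator skips averaging whenever its distance to the partner is smaller than the distance between the partner's current and outdated models, both of which it already reads. With this rule, disagreement contracts at the spectral-gap rate on \emph{every} graph and under \emph{every} adaptive schedule, with no blocking and no bound on relative speeds. When data are shared or workloads are balanced, the resulting algorithm matches the non-convex rate of synchronous decentralized SGD with local steps, up to logarithms in the lower-order terms.
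\end{abstract}

\section{Introduction}

In decentralized training, $n$ nodes take stochastic gradient steps on their own copies of a model, and keep the copies close by averaging along the edges of a graph. The quality of the graph is summarized by its spectral gap $\gamma$. If nodes wake up according to independent Poisson clocks, the disagreement halves after $O(1/\gamma)$ interactions per node~\cite{boyd}. Analyses of asynchronous decentralized SGD build on this fact~\cite{lian,swarm}.

SwarmSGD, due to Nadiradze, Sabour, Davies, Li and Alistarh~\cite{swarm}, goes especially far in removing synchronization. A node that finishes its local steps reads the buffer of a random neighbor and writes the average back. The neighbor takes no part in this, and its model can be overwritten any number of times while it computes. No node waits for another.

The analysis, however, draws each initiator independently and uniformly. An algorithm can choose its partners at random, but it does not control the order in which nodes finish their work. This is why non-blocking algorithms are normally judged against an arbitrary scheduler, with time measured in \emph{rounds}: stretches of the execution in which every node acts at least once. We ask:
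\begin{center}
\emph{Can non-blocking gossip keep its spectral-gap rate per round under an arbitrary schedule?}
\end{center}
Averaging never increases disagreement, so one might expect additional activations only to help.

\paragraph{Our Contribution.}
The answer is no for SwarmSGD, and yes after a one-line change. The buffer of node $j$ in SwarmSGD holds its current model $X^j$ and the outdated model $\hX^j$ that $j$ itself last wrote. An initiator $i$ reads $\hX^j$ only as a key for decoding $X^j$. We give it a second use, which we call the \emph{guard}:
\begin{equation}\label{eq:guard}
\text{average only if}\qquad \|X^i-X^j\|\ \ge\ \|X^j-\hX^j\|.
\end{equation}
The guard has no parameters, and needs no further memory or communication. We prove the following.
\begin{itemize}
\item With the guard, the expected disagreement halves every $320/\gamma$ rounds, on every graph and against every adaptive scheduler. If some nodes have better speed guarantees than others, the rate is the gap of the correspondingly weighted graph (Theorem~\ref{thm:gap}).
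\item Guarded SwarmSGD, with local steps and quantized writes, has linear speedup on non-convex objectives when the order of activations within each epoch is adversarial. No second-moment bound on the gradients is needed (Theorem~\ref{thm:sgd}).
\item Without the guard, an oblivious periodic schedule forces $\Omega(n/\log n)$ rounds on a graph with maximum degree three and $\gamma=\Omega(1)$. For that long, models can drift apart at a constant fraction of the speed they would have with no communication (Theorem~\ref{thm:lower}). Conversely, $O(n/\gamma)$ rounds always suffice (Theorem~\ref{thm:upper}).
\end{itemize}

\paragraph{Related Work.}
For arbitrary sequences of averaging steps, the standard guarantee is that of Nedi\'c et al.~\cite{nedic}: disagreement halves within $O(n^2)$ windows, provided that the edges used in each window form a connected graph. This bound, which remains in use~\cite{tao}, does not improve on expanders. Analyses of optimization under bounded but otherwise arbitrary delays, e.g.~\cite{assran}, likewise rely on worst-case mixing constants. Even, Hendrikx and Massouli\'e obtain rates given by delay-weighted spectral gaps for randomized activations~\cite{even20,even21}. Even, Koloskova and Massouli\'e~\cite{agraf} allow arbitrary orders, but take the mixing rate of the resulting sequence as a hypothesis. A synchronizer~\cite{awerbuch} recovers the synchronous rate by making nodes wait. To our knowledge, Theorem~\ref{thm:gap} is the first spectral-gap guarantee for non-blocking gossip under arbitrary schedules. Appendix~\ref{app:compare} compares the bounds in more detail.

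Event-triggered methods also skip communication~\cite{dimarogonas,zhai}. They transmit when a node's own change is \emph{large} relative to a threshold or to its disagreement with its neighbors. The inequality in~\eqref{eq:guard} points the other way.

Our lower bound builds on countercurrent exchange: if any pair may be averaged, many small steps can almost swap two groups of values~\cite{mishchenko,fritz}. We realize this effect on a sparse graph, with random partners and nearly optimal strength. The upper bound rests on a displacement inequality of the kind that Sakai~\cite{sakai} used for products of projections. For spin systems, the question of whether extra updates can delay mixing is studied in~\cite{peres,holroyd}.

\section{Preliminaries}

\paragraph{The Distributed System Model.}
The nodes form a connected graph $G$ on $n\ge2$ vertices, where node $i$ has degree $\rho_i$. An edge $e=\{i,j\}$ has weight $c_e=1/\max(\rho_i,\rho_j)$, so the weights at each node sum to at most one. For $x\in(\R^d)^n$ with mean $\bar x$, let
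\[
\Gamma(x)=\sum_i\|x^i-\bar x\|^2,\qquad \cE(x)=\sum_{e=\{i,j\}}c_e\|x^i-x^j\|^2 .
\]
The \emph{spectral gap} $\gamma$ is the largest number with $\gamma\Gamma\le\cE$. It satisfies $\lambda_2/\rho_{\max}\le\gamma\le2$, where $\lambda_2$ is the gap of the unweighted Laplacian. The contraction rate per $n$ steps in~\cite{swarm} is of order $\lambda_2/\rho_{\max}$.

At step $t=0,1,\dots$, a scheduler that has seen all earlier steps chooses the initiator $i_t$. The partner $j_t$ is then drawn uniformly from the neighbors of $i_t$. The gradient samples and rounding randomness used in the step are also fresh, so the scheduler does not see them in advance. We write $\E_t$ for expectation given the history and the scheduler's choice at step $t$. As in~\cite{swarm}, each interaction is atomic. A \emph{round} ends as soon as every node has initiated since the end of the previous round. When counting rounds, we assume that each one ends almost surely.

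Logarithms are in base two, and $c,C$ denote positive absolute constants that may change from line to line.

\paragraph{Stochastic Optimization.}
The objective is $f=\frac1n\sum_i f_i$, which is bounded below. Node $i$ has unbiased stochastic gradients $\tilde g_i$ of $f_i$. For all $i$ and all $x,y$, we assume:
\begin{enumerate}
\item \textbf{Smoothness:} $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$.
\item \textbf{Bounded noise:} $\E\|\tilde g_i(x)-\nabla f_i(x)\|^2\le\sigma^2$.
\item \textbf{Bounded heterogeneity:} $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$.
\end{enumerate}

\paragraph{Quantization Procedure.}
Each write passes through an independent random rounding $Q$, with $\E Q(x)=x$ and $\E\|Q(x)-x\|^2\le\epsilon^2$. This abstracts the lattice quantizer of~\cite{davies,swarm}. We identify a model with its rounded value and assume that reads decode correctly. We do not revisit the encoding or its bit cost.

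\section{The Guarded SwarmSGD Algorithm}

Node $i$ stores a current model $X^i$ and an outdated model $\hX^i$. Algorithm~\ref{alg} describes one interaction. If the test is always treated as passed, we recover SwarmSGD, which we call the \emph{unguarded} algorithm.

\begin{algorithm}[h]
\caption{One step of Guarded SwarmSGD, with initiator $i$.}\label{alg}
\begin{algorithmic}[1]
\State $z^1\gets\hX^i$; for $q=1,\dots,H$, let $z^{q+1}\gets z^q-\eta\,\tilde g_i(z^q)$.
\State Let $h$ be the sum of these $H$ stochastic gradients.
\State Choose a uniformly random neighbor $j$, and read $\hX^j$ and $X^j$.
\If{$\|X^i-X^j\|\ge\|X^j-\hX^j\|$}
  \State $Y\gets(X^i+X^j)/2$; \quad $X^j\gets Q(Y)$
\Else
  \State $Y\gets X^i$
\EndIf
\State $X^i\gets Q(Y-\eta h)$; \quad $\hX^i\gets X^i$
\end{algorithmic}
\end{algorithm}

We write $X_t,\hX_t$ for the state before step $t$, $\mu_t$ for the mean of $X_t$, and $\Gamma_t=\Gamma(X_t)$. The \emph{averaging process} is the special case $\eta=\epsilon=0$, started from arbitrary models. It preserves the mean and never increases $\Gamma_t$.

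\paragraph{What the Guard Prevents.}
Averaging two models at distance $\delta$ moves each by $\delta/2$, but lowers $\Gamma$ by only $\delta^2/2$. Fast nodes can therefore carry the model of an idle neighbor a long way in small steps, while $\Gamma$ barely changes. The scheduler then wakes that neighbor just when it agrees with all the nodes around it. The guard accepts a write only if its $\delta$ is at least the partner's displacement so far. Any long trip by an idle node must then end with a large step.

\section{The Convergence of Guarded SwarmSGD}

We state the first result in physical time. Together with $i_t$, the scheduler chooses a timestamp $\theta_t\ge0$. Timestamps are non-decreasing and tend to infinity. Node $i$ has \emph{pace} $\tau_i$ if it initiates at least once in every interval $[\theta,\theta+\tau_i)$ with $\theta\ge0$. There is no upper bound on how often it initiates, and the algorithm does not know $\tau_i$.

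For $e=\{i,j\}$, put $\tau_e=\max(\tau_i,\tau_j)$, and let $\gamma_\tau$ be the spectral gap for the weights $c_e/\tau_e$. Let $X[\theta]$ and $\Gamma[\theta]$ denote the models and their disagreement after all steps with timestamp less than $\theta$.

\begin{theorem}\label{thm:gap}
On every connected graph, and for every scheduler that respects the paces $\tau_i$, the guarded averaging process satisfies
\[
\E\,\Gamma[\theta]\le 2^{-\lfloor\gamma_\tau\theta/320\rfloor}\,\Gamma_0 .
\]
In particular, under any scheduler, the expected disagreement after $k$ rounds is at most $2^{-\lfloor\gamma k/320\rfloor}\Gamma_0$. Moreover, even if some nodes have no guarantee at all ($\tau_i=\infty$),
\begin{equation}\label{eq:local}
\sum_{e=\{i,j\}:\ \tau_e<\infty}\frac{c_e}{\tau_e}\int_{\tau_e}^\infty\E\|X^i[\theta]-X^j[\theta]\|^2\,d\theta\le318\,\Gamma_0 .
\end{equation}
\end{theorem}

For optimization we need a condition on workloads, since a scheduler that favors some nodes would otherwise reweight the objective. We split the $T$ steps into \emph{epochs} of $P$ consecutive steps, where $P$ divides $T$, and assume one of the following.
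\begin{itemize}
\item \textbf{Shared data:} all $f_i$ equal $f$, and each node initiates between $1$ and $B$ times per epoch.
\item \textbf{Balanced work:} the $f_i$ may differ, and each node initiates exactly $B$ times per epoch.
\end{itemize}
In both cases, the order within an epoch is chosen adaptively by the scheduler.

\begin{theorem}\label{thm:sgd}
Let all current and outdated models start at $\mu_0$, and put $\Delta=f(\mu_0)-\inf f$ and $\kappa=B\log^2(2n)/\gamma$. If $\eta\le c/(HL\kappa)$ and $\epsilon^2\le\eta^2H\sigma^2$, then Algorithm~\ref{alg} satisfies
\[
\frac PT\sum_{k=0}^{T/P-1}\E\|\nabla f(\mu_{kP})\|^2\le C\left(\frac{n\Delta}{\eta HT}+\frac{\eta L\sigma^2}{n}+\eta^2L^2\big(H\kappa\sigma^2+H^2\kappa^2\varsigma^2\big)\right).
\]
For the best admissible $\eta$, the right-hand side is
\[
O\left(\sqrt{\frac{L\Delta\sigma^2}{HT}}+\Big(\frac{nL\Delta}{T}\Big)^{2/3}\Big(\frac{\kappa\sigma^2}{H}+\kappa^2\varsigma^2\Big)^{1/3}+\frac{n\kappa L\Delta}{T}\right).
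\]
\end{theorem}

\paragraph{Discussion.}
Inequality~\eqref{eq:local} says that each edge makes progress at the pace of its own endpoints. A connected group of fast nodes therefore approaches agreement, in time average, at its own speed, even if every other node stops. A synchronizer does not have this property.

The first term in the optimized rate is that of sequential SGD with $HT$ samples, which gives linear speedup. It depends on neither the graph, the schedule nor the heterogeneity. With $B/\gamma$ in place of $\kappa$, the full expression is the rate in~\cite{koloskova} for \emph{synchronous} decentralized SGD with one gossip round after every $BH$ local steps. Adversarial ordering thus costs only logarithmic factors relative to that benchmark, and only in the lower-order terms.

\paragraph{Proof Overview.}
Consider an edge $\{i,j\}$ and the last step at which one of its endpoints, say $i$, initiated. Both endpoints have been idle since then, so the guard bounds their movement by the size of accepted steps. At that last step, an exchange with $j$ would have been either rejected or accepted. If rejected, the distance between $i$ and $j$ was at most the displacement of $j$, which is again bounded by an accepted step. If accepted, the distance contributed to the expected drop in $\Gamma$, since $i$ picks $j$ with probability $1/\rho_i$. Hence the drop in $\Gamma$ pays for the disagreement on every edge, which gives Theorem~\ref{thm:gap}.

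For SGD there is a further difficulty: the scheduler can activate each node when it is farthest from the mean. We handle this with a maximal Poincar\'e inequality, which is the source of the logarithms.

\paragraph{Random Clocks.}
The guard also preserves the usual guarantee when it is not needed.

\begin{proposition}\label{prop:random}
If initiators are independent and uniform, and $\hX_0=X_0$, then the guarded averaging process satisfies $\E\Gamma_t\le(1-\frac{\gamma}{7n})^t\,\Gamma_0$.
\end{proposition}

\section{The Slowdown of Unguarded SwarmSGD}

\begin{theorem}\label{thm:lower}
For infinitely many $n$, there are a graph with maximum degree three and $\gamma\ge c$, and a fixed periodic schedule with balanced work and $B=O(n\log^2n)$, such that the unguarded algorithm has the following properties for $d=1$ and $\epsilon=0$.
\begin{enumerate}
\item[(a)] From a suitable initial state with $\Gamma_0>0$, the averaging process has $\E\Gamma\ge\Gamma_0/2$ after $k$ epochs, for every $k\le cn/\log n$.
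\item[(b)] For every $\varsigma>0$, there are linear functions $f_i$ with $f=0$ and heterogeneity $\varsigma^2$ such that, with exact gradients and equal initial models,
\[
\E\Gamma\ge\tfrac1{25}\,n\,(kB\eta H\varsigma)^2\qquad\text{after $k\le cn/\log n$ epochs.}
\]
\item[(c)] If we delete all but the first activation of each node in each epoch, the averaging process halves $\E\Gamma$ every $O(1)$ epochs.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:upper}
On every connected graph and under every scheduler, the unguarded averaging process has $\E\Gamma\le(1+\frac{\gamma}{15n})^{-k}\,\Gamma_0$ after $k$ rounds.
\end{theorem}

\paragraph{Discussion.}
The first $k$ epochs contain at least $k$ rounds, so part (a) is also a lower bound on rounds. The worst-case halving time on expanders therefore lies between $cn/\log n$ and $Cn$ rounds. By part (c), the delay is caused entirely by the extra activations.

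In part (b), nodes that never communicated would have $\Gamma=n(kB\eta H\varsigma)^2$. With the guard, the time average of $\E\Gamma_t$ on the same instance is $O(n(B\eta H\varsigma)^2\log^4n)$ over any number of epochs, by Lemma~\ref{lem:conc}. These lower bounds concern the concentration of the models, on which the analysis of SwarmSGD rests. We do not claim a lower bound on the gradient norm.

\paragraph{Proof Overview.}
Once a group of nodes has been averaged, its members are interchangeable. We use this to make an expander simulate a path with $\Theta(n/\log n)$ levels. Nodes are repeatedly reassigned to neighboring levels, and a butterfly network keeps each level connected. The endpoints of every expander edge pass each other during each epoch, and the scheduler activates them only then. The values evolve as they would on the path.

For Theorem~\ref{thm:upper}, we show that in any sequence of pairwise averages the total squared displacement is at most $4n$ times the drop in $\Gamma$. The proof follows a smoothed state that small steps leave unchanged.

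\section{Conclusions and Future Work}

The spectral-gap rate of non-blocking gossip depends on the activation order, and a bad order can cost a factor of nearly $n$. Comparing two distances that the initiator already knows removes this dependence, at the cost of a constant factor.

It remains open whether the logarithms in Theorem~\ref{thm:sgd} are needed, and whether the worst case for unguarded gossip on bounded-degree expanders is $n$ or $n/\log n$. It would also be useful to allow overlapping interactions, and to evaluate the guard experimentally.

\appendix

\section{Detailed Analytical Comparison}\label{app:compare}

\subsection{Comparison with SwarmSGD}
Take $\eta=n/\sqrt T$ as in~\cite{swarm}, with $T$ large enough for this choice to be admissible. Theorem~\ref{thm:sgd} then gives
\[
O\left(\frac{\Delta}{H\sqrt T}+\frac{L\sigma^2}{\sqrt T}+\frac{n^2L^2(H\kappa\sigma^2+H^2\kappa^2\varsigma^2)}{T}\right).
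\]
The bound in~\cite{swarm} has the same form, but uses a second-moment bound and has $\varsigma^2$ in a leading term. That term reflects random workloads, and disappears here because epochs are balanced. Neither scheduling assumption contains the other: we restrict activation counts and leave the order arbitrary.

\subsection{Comparison with Asynchronous SGD on Graphs}
For shared data, $H=1$ and arbitrary orders, Theorem~4 of~\cite{agraf} contains the terms $(nL\Delta\sigma/(T\sqrt{\bar\rho}))^{2/3}$ and $nL\Delta/(\bar\rho T)$, where $\bar\rho$ is an assumed mixing rate per step. Our bound has the explicit quantity $\kappa$ in place of $1/\bar\rho$. On the instance of Theorem~\ref{thm:lower}, unguarded gossip has $1/\bar\rho=\Omega(Bn^2/\log n)$, whereas $\kappa=O(B\log^2n)$. For heterogeneous data, exact convergence in~\cite{agraf} requires independently sampled activations. Their framework covers linear communication rules, so it does not include the guard.

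\section{The Complete Analysis}

Let $\delta_t=\|X_t^{i_t}-X_t^{j_t}\|$ if step $t$ averages, and $\delta_t=0$ otherwise. Write $X_{t+1}=Y_t+\xi_t$, where $Y_t$ is obtained from $X_t$ by the exact averaging of that step, if there is one. The perturbation $\xi_t\in(\R^d)^n$ contains the gradient update and the rounding errors, and is supported on $\{i_t,j_t\}$. The state $Y_t$ has mean $\mu_t$, and
\begin{equation}\label{eq:drop}
\Gamma(Y_t)=\Gamma_t-\delta_t^2/2 .
\end{equation}

\subsection{A Technical Lemma on Graphs}

The next lemma applies Matou\v{s}ek's extrapolation method~\cite{matousek}; see also~\cite{naor}. We include the short proof.

\begin{lemma}\label{lem:max}
Let $(x_s)$ be a finite family of states, and let $A=\sum_{e=\{i,j\}}c_e\max_s\|x_s^i-x_s^j\|^2$. Then
\[
\sum_i\max_s\|x_s^i-\bar x_s\|^2\le17\log^2(2n)\,A/\gamma .
\]
\end{lemma}
\begin{proof}
By keeping one maximizer for each node, we may assume that there are at most $n$ states. Put $p=\log(2n)\ge2$, $\alpha^2=2A/(\gamma n)$, and $\phi_s(i)=(\|x_s^i-\bar x_s\|-\alpha)_+$. Since $\Gamma(x_s)\le A/\gamma$, each $\phi_s$ is supported on at most $n/2$ nodes. Since $n^{1/p}\le2$, the vectors $\phi(i)=(\phi_s(i))_s$ satisfy
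\[
\|\phi(i)-\phi(j)\|_p\le2\max_s\|x_s^i-x_s^j\|.
\]

For a non-negative vector $y$, define $\Psi(y)=\|y\|_p^{1-p/2}y^{p/2}$, with powers taken entrywise and $\Psi(0)=0$. This map is positively homogeneous of degree one, and $\|\Psi(y)\|_2=\|y\|_p$. When $\|y\|_p=1$, its derivative in direction $v$ is
\[
\tfrac p2\,y^{p/2-1}v-(\tfrac p2-1)\langle y^{p-1},v\rangle\,y^{p/2}.
\]
By H\"older's inequality, this has Euclidean norm at most $p\|v\|_p$. Hence $\Psi$ is $p$-Lipschitz from $\ell_p$ to $\ell_2$.

A function $\psi$ supported on at most $n/2$ nodes satisfies $\sum_i\psi(i)^2\le2\Gamma(\psi)\le2\cE(\psi)/\gamma$. Applying this to each coordinate of $i\mapsto\Psi(\phi(i))$ gives
\[
\sum_i\max_s\phi_s(i)^2\le\sum_i\|\Psi(\phi(i))\|_2^2\le8p^2A/\gamma .
\]
The sum in the lemma is therefore at most $2n\alpha^2+16p^2A/\gamma\le17p^2A/\gamma$.
\end{proof}

\subsection{Properties of the Guard}

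Let $r_t^j=\|X_t^j-\hX_t^j\|$. Let $a_t(i,j)$ equal $\|X_t^i-X_t^j\|$ if this distance is at least $r_t^j$, and zero otherwise. Thus $\delta_t=a_t(i_t,j_t)$. If step $t$ averages, then $r_t^{j_t}\le\delta_t$, and so
\begin{equation}\label{eq:radius}
r_{t+1}^{j_t}\le\tfrac32\delta_t+\|\xi_t\|\le2\sqrt{\delta_t^2+\|\xi_t\|^2}.
\end{equation}
The only other change to $r$ in a step is that $r_{t+1}^{i_t}=0$.

Step $t$ assigns to an edge $e=\{i,j\}$ the \emph{charge}
\[
w_t(e)=\mathbf 1_{i_t=i}\,a_t(i,j)^2+\mathbf 1_{i_t=j}\,a_t(j,i)^2+|e\cap\{i_t,j_t\}|\,\big(\delta_t^2+\|\xi_t\|^2\big).
\]
We have $\E_t\delta_t^2=\rho_{i_t}^{-1}\sum_{j\sim i_t}a_t(i_t,j)^2$, and $c_e\le1/\rho_l$ for each endpoint $l$ of $e$. Therefore
\begin{equation}\label{eq:charge}
\E_t\sum_ec_ew_t(e)\le3\,\E_t\delta_t^2+2\,\E_t\|\xi_t\|^2 .
\end{equation}

\begin{lemma}\label{lem:edge}
In any execution of the guarded algorithm, if both endpoints of $e=\{i,j\}$ initiate during steps $u,\dots,t-1$, then
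\[
\|X_t^i-X_t^j\|^2\le53\sum_{s=u}^{t-1}w_s(e).
\]
\end{lemma}
\begin{proof}
For $l\in e$, let $b_l^2$ be the sum of $\delta_s^2+\|\xi_s\|^2$ over those $s\in[u,t)$ with $l\in\{i_s,j_s\}$. Once $l$ has initiated in this interval, \eqref{eq:radius} shows that $r^l\le2b_l$ at all later times up to $t$.

Let $s$ be the last step of the interval at which an endpoint of $e$ initiates, and say that $i_s=i$. Then $j$ initiated in $[u,s)$, and we have $\hX_t^i=X_{s+1}^i$ and $\hX_t^j=\hX_s^j$. It follows that
\begin{align*}
\|X_t^i-X_s^i\|&\le r_t^i+\delta_s/2+\|\xi_s\|\le4b_i,\\
\|X_s^i-X_s^j\|&\le a_s(i,j)+r_s^j\le a_s(i,j)+2b_j,\\
\|X_s^j-X_t^j\|&\le r_s^j+r_t^j\le4b_j .
\end{align*}
Adding these and using Cauchy--Schwarz, we get $\|X_t^i-X_t^j\|^2\le(1+16+36)(a_s(i,j)^2+b_i^2+b_j^2)$. The last factor is at most the total charge of $e$ in the interval.
\end{proof}

\subsection{Upper Bounding the Potential}

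\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Here $\xi_t=0$. Fix $0\le\theta<\theta'$. For $v\ge\theta+\tau_e$, apply Lemma~\ref{lem:edge} to the steps with timestamps in $[v-\tau_e,v)$. A given step is counted only for $v$ in an interval of length $\tau_e$. Hence, with empty integrals read as zero,
\[
\sum_{e=\{i,j\}}\frac{c_e}{\tau_e}\int_{\theta+\tau_e}^{\theta'}\|X^i[v]-X^j[v]\|^2\,dv\le53\sum_t\mathbf 1_{\theta\le\theta_t<\theta'}\sum_ec_ew_t(e).
\]
The indicator is determined before $j_t$ is drawn. By~\eqref{eq:charge} and~\eqref{eq:drop}, the right-hand side has expectation at most
\[
159\,\E\sum_t\mathbf 1_{\theta\le\theta_t<\theta'}\,\delta_t^2=318\,\big(\E\Gamma[\theta]-\E\Gamma[\theta']\big).
\]
Taking $\theta=0$ and $\theta'\to\infty$ proves~\eqref{eq:local}.

Now let all paces be finite. Testing the definition of $\gamma_\tau$ on the indicator of node $i$ gives $\tau_i\le2/\gamma_\tau$. Set $\theta'=\theta+320/\gamma_\tau$. Every integral above then covers the last $318/\gamma_\tau$ units of time before $\theta'$. Since $\Gamma$ is non-increasing, the left-hand side is at least $318\,\Gamma[\theta']$. Thus $\E\Gamma[\theta']\le\frac12\E\Gamma[\theta]$, and we iterate.

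For the statement about rounds, give all steps of round $k=1,2,\dots$ the timestamp $k-1$. Every node then has pace one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Let $R_t=\sum_j(r_t^j)^2$, $A_t=\sum_i\rho_i^{-1}\sum_{j\sim i}a_t(i,j)^2$ and $\Phi_t=\Gamma_t+R_t/9$. A step resets $r^{i_t}$ and, by~\eqref{eq:radius}, increases $(r^{j_t})^2$ by at most $\frac94\delta_t^2$. Averaging over both $i_t$ and $j_t$, we find that $\Phi$ drops by at least $(A_t/4+R_t/9)/n$ in conditional expectation.

Summing $\|X_t^i-X_t^j\|^2\le a_t(i,j)^2+(r_t^j)^2$ over ordered pairs of neighbors, with weights $c_e$, gives $2\gamma\Gamma_t\le A_t+R_t$. As $\gamma\le2$, we obtain $\gamma\Phi_t\le7(A_t/4+R_t/9)$. The claim follows because $\Phi_0=\Gamma_0$.
\end{proof}

We now turn to the setting of Theorem~\ref{thm:sgd}. Let $I_k=[kP,(k+1)P)$ be the $k$-th epoch, and put $\bar\mu_t=\mu_{kP}$ for $t\in I_k$. Let $z_t^1,\dots,z_t^H$ be the local iterates of step $t$. Define
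\[
\bar h_t=\sum_{q=1}^H\nabla f_{i_t}(z_t^q),\qquad \zeta_t=\sum_l\xi_t^l+\eta\bar h_t,\qquad V=\eta^2H\sigma^2+2\epsilon^2 .
\]
The sampling and rounding errors are martingale differences, so
\begin{equation}\label{eq:mean}
\mu_{t+1}-\mu_t=(-\eta\bar h_t+\zeta_t)/n,\qquad \E_t\zeta_t=0,\qquad \E_t\|\zeta_t\|^2\le V .
\end{equation}
Write $\operatorname{av}(\cdot)$ for $\frac1T\sum_{t<T}\E(\cdot)$, and let
\[
F=\operatorname{av}\Big(\eta^2H\sum_q\|\nabla f_{i_t}(z_t^q)\|^2\Big),\qquad Z=\operatorname{av}\Big(\frac1H\sum_q\|z_t^q-\bar\mu_t\|^2\Big).
\]
Note that $\operatorname{av}\|\eta\bar h_t\|^2\le F$. All second moments are finite, by smoothness and bounded noise.

\begin{lemma}\label{lem:conc}
For any $\eta$ and $\epsilon$, we have $Z\le C(\kappa^2F+\kappa V)$ and $\operatorname{av}(\Gamma_t)\le Cn(\kappa^2F+\kappa V)$.
\end{lemma}
\begin{proof}
Let $D=\operatorname{av}(\delta_t^2)$, $\Xi=\operatorname{av}\|\xi_t\|^2$ and $S=\operatorname{av}\|X_t^{i_t}-\mu_t\|^2$. We have $\Xi\le2F+2V$, $P\le nB$ and $\kappa\ge B$.

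\emph{Step 1: distances to the mean.} Let $M_k=\sum_i\max_{t\in I_k}\|X_t^i-\mu_t\|^2$. For $t\in I_k$, Lemma~\ref{lem:edge} applies with $u=(k-1)P$. For $k=0$, we justify this by prepending an epoch of pure averaging on the equal initial models, in which all charges vanish. Lemma~\ref{lem:max} now gives
\[
M_k\le\frac{C\kappa}{B}\sum_{s\in I_{k-1}\cup I_k}\sum_ec_ew_s(e).
\]
By~\eqref{eq:charge}, $\sum_k\E M_k\le C\kappa T(D+\Xi)/B$. Each node initiates at most $B$ times per epoch, and $\Gamma_t\le M_k$ on $I_k$. Therefore
\begin{equation}\label{eq:S}
S\le C\kappa(D+\Xi),\qquad \operatorname{av}(\Gamma_t)\le Cn\kappa(D+\Xi).
\end{equation}

\emph{Step 2: the balance of the potential.} By~\eqref{eq:drop},
\[
\Gamma_{t+1}\le\sum_l\|Y_t^l+\xi_t^l-\mu_t\|^2=\Gamma_t-\delta_t^2/2+2\sum_l\langle Y_t^l-\mu_t,\xi_t^l\rangle+\|\xi_t\|^2 .
\]
The sampling and rounding errors have mean zero given the history and $j_t$. So the sum of inner products has the same expectation as $-\langle Y_t^{i_t}-\mu_t,\eta\bar h_t\rangle$. Also, $\|Y_t^{i_t}-\mu_t\|\le\|X_t^{i_t}-\mu_t\|+\delta_t/2$. Summing over $t$ and using $\Gamma_0=0\le\Gamma_T$, we get
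\[
D\le(4\sqrt S+2\sqrt D)\sqrt F+2\Xi .
\]
With~\eqref{eq:S}, this gives $D+\Xi\le C\sqrt{\kappa F(D+\Xi)}+3\Xi$. Hence $D+\Xi\le C(\kappa F+V)$, and the bound on $\operatorname{av}(\Gamma_t)$ follows.

\emph{Step 3: the local iterates.} With $i=i_t$, write
\[
z_t^q-\bar\mu_t=(z_t^q-\hX_t^i)+(\hX_t^i-X_t^i)+(X_t^i-\mu_t)+(\mu_t-\bar\mu_t).
\]
The first term has average squared norm at most $2F+2V$. The second is zero unless $i$ was averaged as a partner since its previous initiation, or since the start. In that case, \eqref{eq:radius} bounds it in terms of the last such step. Each step is used for at most one $t$, so this term contributes at most $4(D+\Xi)$. The third contributes $S$. By~\eqref{eq:mean}, the fourth contributes at most $2(P^2F+PV)/n^2\le2B^2F+2BV$. All four are at most $C(\kappa^2F+\kappa V)$.
\end{proof}

\subsection{The Convergence of Guarded SwarmSGD}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
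The quantity to be bounded is $\cG=\operatorname{av}\|\nabla f(\bar\mu_t)\|^2$. Under either workload assumption, every epoch satisfies, for all $x$,
\[
\frac1P\sum_{t\in I_k}\nabla f_{i_t}(x)=\nabla f(x),\qquad \frac1P\sum_{t\in I_k}\|\nabla f_{i_t}(x)\|^2\le\|\nabla f(x)\|^2+\varsigma^2 .
\]
The second relation and smoothness give $F\le2\eta^2H^2(L^2Z+\cG+\varsigma^2)$. We substitute this into Lemma~\ref{lem:conc}. Since $\eta HL\kappa\le c$, the term in $Z$ can be absorbed, leaving
\begin{equation}\label{eq:Z}
L^2Z\le C(\eta HL\kappa)^2(\cG+\varsigma^2)+CL^2\kappa V .
\end{equation}

Let $\beta=\eta HP/n$, so that $L\beta\le\eta HL\kappa\le1/2$. The first relation and~\eqref{eq:mean} give
\[
\mu_{(k+1)P}-\mu_{kP}=-\beta(g_k+e_k)+\frac1n\sum_{t\in I_k}\zeta_t,
\]
where $g_k=\nabla f(\mu_{kP})$ and $\|e_k\|^2\le\frac{L^2}{PH}\sum_{t\in I_k}\sum_q\|z_t^q-\mu_{kP}\|^2$. By smoothness,
\begin{align*}
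\E f(\mu_{(k+1)P})-\E f(\mu_{kP})&\le-\beta\,\E\langle g_k,g_k+e_k\rangle+L\beta^2\,\E\|g_k+e_k\|^2+\frac{LPV}{n^2}\\
&\le-\frac\beta2\E\|g_k\|^2+\frac\beta2\E\|e_k\|^2+\frac{LPV}{n^2}.
\end{align*}
Summing over epochs, we obtain
\[
\cG\le\frac{2n\Delta}{\eta HT}+\frac{2LV}{n\eta H}+L^2Z .
\]
Now insert~\eqref{eq:Z}, absorb the term in $\cG$, and use $V\le3\eta^2H\sigma^2$. This proves the first bound. For the second, take $\eta$ to be the smallest of $c/(HL\kappa)$ and the two values at which the first term equals one of the other two.
\end{proof}

\subsection{The Upper Bound without the Guard}

\begin{lemma}\label{lem:disp}
Let $x_0,x_1,\dots$ be a finite sequence of states, where $x_{t+1}$ is obtained from $x_t$ by averaging any two models, at distance $\delta_t$. Let $\omega_i=\max_{s,t}\|x_s^i-x_t^i\|$. Then $\sum_i\omega_i^2\le2n\sum_t\delta_t^2$.
\end{lemma}
\begin{proof}
By summing over coordinates, we may assume $d=1$. For $\lambda>0$ and $x\in\R^n$, let $y=y(x)$ be the unique minimizer of $\frac12\|y-x\|^2+\frac\lambda2\sum_{i<l}|y^i-y^l|$. It is characterized by
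\[
x^i=y^i+\frac\lambda2\sum_{l\ne i}z_{il},\qquad z_{il}=-z_{li}\in[-1,1],\qquad z_{il}=1\text{ if }y^i>y^l .
\]
In particular, $|x^i-y^i|\le\lambda n/2$. We need two more properties of this total-variation proximal map.

First, it is non-expansive in $\ell_1$. Indeed, given another input $x'$ with corresponding $y',z'$, put $s_i=\operatorname{sign}(y^i-y'^i)$. If $s_i>s_l$, then $y^i-y^l>y'^i-y'^l$, and so $z_{il}\ge z'_{il}$. Hence
\[
\|x-x'\|_1\ge\sum_is_i(x^i-x'^i)=\|y-y'\|_1+\frac\lambda2\sum_{i<l}(s_i-s_l)(z_{il}-z'_{il})\ge\|y-y'\|_1 .
\]

Second, averaging $x^i$ and $x^j$ leaves $y$ unchanged if $|x^i-x^j|\le\lambda$. To see this, suppose that $y^i>y^j$. Then $z_{ij}=1$ and $z_{il}\ge z_{jl}$ for all other $l$, which forces $x^i-x^j>\lambda$. The reverse inequality is excluded in the same way, so $y^i=y^j$. By symmetry, exchanging $x^i$ and $x^j$ does not change $y$. The inputs with a given $y$ form a convex set, so averaging them does not change $y$ either.

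Step $t$ moves $x$ by $\delta_t$ in $\ell_1$. It therefore moves $y$ by at most $\delta_t\mathbf 1_{\delta_t>\lambda}$. Since $\omega_i$ is at most $\lambda n$ plus the total movement of $y^i$,
\[
\sum_i(\omega_i-\lambda n)_+\le\sum_t\delta_t\mathbf 1_{\delta_t>\lambda}.
\]
Integrating over $\lambda>0$ gives $\sum_i\omega_i^2/(2n)\le\sum_t\delta_t^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let a round consist of the steps in $[u,v)$, and define $\omega_i$ from the states $X_u,\dots,X_v$. For an edge $\{i,j\}$, let $s$ be a step of the round with $i_s=i$. Then $\|X_v^i-X_v^j\|\le\|X_s^i-X_s^j\|+\omega_i+\omega_j$. Squaring and summing with weights $c_e$ gives
\[
\gamma\Gamma_v\le\cE(X_v)\le3\sum_{u\le s<v}\E_s\delta_s^2+3\sum_i\omega_i^2 .
\]
Whether step $s$ belongs to the round is determined before $j_s$ is drawn. By Lemma~\ref{lem:disp} and~\eqref{eq:drop},
\[
\gamma\,\E\Gamma_v\le6(1+2n)\,\E(\Gamma_u-\Gamma_v)\le15n\,\E(\Gamma_u-\Gamma_v).
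\]
Rearranging and iterating proves the theorem.
\end{proof}

\subsection{The Lower Bound without the Guard}

A \emph{sweep} is a fixed sequence of distinct initiators.

\begin{lemma}\label{lem:sweep}
Run one sweep of the unguarded averaging process from a state $x$, on a graph of maximum degree three. Let $E'$ be the set of edges incident to an initiator. Then $\Gamma$ drops in expectation by at least $\frac1{54}\sum_{\{i,j\}\in E'}\|x^i-x^j\|^2$.
\end{lemma}
\begin{proof}
Let $b_l^2$ be the sum of $\delta_s^2$ over the steps involving node $l$. There are at most four such steps, so $l$ stays within distance $b_l$ of $x^l$. If $i$ initiates at step $s$, then for each neighbor $j$,
\[
\|x^i-x^j\|^2\le3\big(\|X_s^i-X_s^j\|^2+b_i^2+b_j^2\big).
\]
Summed over $E'$, the right-hand side has expectation at most $3(3+6)\,\E\sum_s\delta_s^2$. Now use~\eqref{eq:drop}.
\end{proof}

\paragraph{Levels and Cells.}
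Let $N=2^m$, with $m$ large. There are $N$ \emph{levels}, numbered $0,\dots,N-1$, and time is divided into \emph{phases} $p=0,1,\dots$. In phase $p$, the levels are partitioned into the \emph{slots}
\[
\{b-1,b\}\cap\{0,\dots,N-1\},\qquad 0\le b\le N,\quad b\not\equiv p\pmod2 .
\]
We call $b$ the index of the slot.

There are $2m$ \emph{layers}, numbered $0,\dots,2m-1$. Each has $N$ \emph{cells}, one on each level. For layer $k$, we divide the levels into consecutive \emph{blocks} of length $2^{\min(k,m)}$. At the end of a phase, two cells of one layer that share a slot exchange levels, provided that both levels are in the same block. Levels are only labels for describing the schedule, and no model is moved by these exchanges.

A cell thus travels back and forth across its block, one level per phase, pausing once at each end. Its period is twice the block length, which divides $2N$. Cells in layers $k\ge m$ are \emph{global}: they visit every level. The other cells are \emph{local}: each stays in the lower half or in the upper half of the levels.

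\begin{lemma}\label{lem:meet}
Over all phases, a cell shares a level with at most two cells of each adjacent layer.
\end{lemma}
\begin{proof}
For $k\ge m$, layers $k$ and $k+1$ move identically. Let $k<m$, and consider a cell $A$ of layer $k+1$. Its block consists of two blocks of layer $k$. While $A$ stays in one of them, it moves together with some cell $A'$ of layer $k$.

Suppose that $A$ crosses to the other half at the end of phase $p$. Then $A'$ is still on the boundary level in phase $p+1$. The cell $A$ spends $2^{k+1}$ phases in the other half, and is back on that level in phase $p+1+2^{k+1}$. So is $A'$, whose period is $2^{k+1}$. Hence $A$ has exactly two companions in layer $k$, and spends half of the phases with each. Every cell of layer $k$ is always accompanied by exactly one cell of layer $k+1$, so it also has exactly two companions.
\end{proof}

\paragraph{The Graph.}
We join cells by four kinds of \emph{links}, allowing parallel links:
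\begin{enumerate}
\item[(i)] cells of adjacent layers that ever share a level;
\item[(ii)] cells of layer $0$ on adjacent levels;
\item[(iii)] the edges of a cubic expander~\cite{bollobas} on the $mN$ global cells;
\item[(iv)] a perfect matching between the local and the global cells.
\end{enumerate}
By Lemma~\ref{lem:meet}, and because the global layers move identically, each cell has at most seven links. We replace each cell by a path of seven \emph{core} nodes, each with a pendant \emph{port} node. Each link becomes an edge between ports of its two cells, and no port is used twice. The resulting graph $G$ has maximum degree three and $n=28mN$ nodes.

To see that $\gamma\ge c$, partition $G$ into connected pieces of $28$ nodes, each formed by a global cell and its match. The variance within the pieces is at most $C\cE(x)$. If two pieces are adjacent in the cubic expander, the difference of their means is at most the sum of the differences along the boundedly many edges in and between them. Expansion then bounds the variance of the means by $C\cE(x)$ as well.

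\paragraph{The Schedule.}
In phase $p$, the nodes of all cells in one slot form a \emph{group}. A group has at most $56m$ nodes, and links (i) and (ii) make it connected. Call a node \emph{active} if all its neighbors are in its group. Core nodes and unused ports are always active. The two ports of a link are active exactly when their cells share a slot. Hence the edges incident to active nodes are precisely the edges inside groups.

Every node is active at least once in any $2N$ consecutive phases. For links (i) and (ii), this follows from periodicity. Any other link has a global cell, which visits both level $0$ and level $N-1$ in those phases. Two cells in different slots keep their order at the end of a phase, so the cells of the link must share a slot at some point.

Each phase consists of $W=\lceil C_0m^3\rceil$ sweeps through the active nodes, for a large constant $C_0$. An epoch consists of $2N$ phases, so each core node initiates $B=2NW=O(n\log^2n)$ times per epoch. We bring each port's count up to $B$ by appending initiations to the first phase of the epoch in which it is active. The schedule is then periodic and balanced.

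Let $\Pi_p$ be the orthogonal projection that averages each group of phase $p$, and let $A_p$ be the expected product of the averaging matrices of that phase. All steps of the phase preserve $\Pi_px$, so $\|x-\Pi_px\|^2$ drops by the same amount as $\Gamma$. Since groups are connected, $\|x-\Pi_px\|^2$ is at most $(56m)^2$ times the sum of squared differences over the edges inside groups. By Lemma~\ref{lem:sweep}, each sweep multiplies its expectation by at most $1-c/m^2$, and the appended steps cannot increase it. For large $C_0$, Jensen's inequality gives
\begin{equation}\label{eq:approx}
\|A_p-\Pi_p\|\le N^{-3},\qquad \|A_p\|\le1 .
\end{equation}

\paragraph{A Slowly Decaying Mode.}
Put $\varphi=\pi/N$. Let $U_p\in\R^n$ equal $\sqrt{2/n}\cos(\varphi b)$ on the group of phase $p$ with index $b$. It has mean zero, by the symmetry $b\mapsto N-b$. It is a unit vector, because the values $\cos^2(\varphi b)$ sum to $N/2$ over the $N$ levels for either parity of $p$.

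A group with index $0<b<N$ splits equally between the groups with indices $b-1$ and $b+1$ in the next phase. The groups with indices $0$ and $N$ join those with indices $1$ and $N-1$. In each case, the cosine addition formula gives
\begin{equation}\label{eq:mode}
\Pi_pU_{p+1}=(\cos\varphi)\,U_p,\qquad\text{and hence}\qquad \|U_{p+1}-U_p\|=\sqrt{2-2\cos\varphi}\le\varphi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part (c) follows from Lemma~\ref{lem:sweep} and $\gamma\ge c$.

For the other parts, let $x_p$ be the expected state at the start of phase $p$, and let $\alpha_p=\langle x_p,U_p\rangle$. By Jensen's inequality, $\E\Gamma\ge\alpha_p^2$ at that moment. We consider phases $p\le N^2/32$, which cover $N/64=\Theta(n/\log n)$ epochs. In this range, $\cos^p\varphi\ge1-\pi^2/64>0.84$.

(a) Start from $U_0$, so that $\Gamma_0=1$. We have $x_{p+1}=A_px_p$ and $\|x_p\|\le1$. By~\eqref{eq:approx} and~\eqref{eq:mode}, $\alpha_{p+1}\ge\alpha_p\cos\varphi-N^{-3}$. Thus $\alpha_p\ge\cos^p\varphi-pN^{-3}\ge0.8$, and $\E\Gamma\ge1/2$.

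(b) Let $f_i(x)=-g_ix$. For core nodes of local cells, set $g_i=2\varsigma$ in the lower half of the levels and $g_i=-2\varsigma$ in the upper half. Set $g_i=0$ for all other nodes. Local core nodes make up a quarter of each level, so $f=0$ and the heterogeneity is $\varsigma^2$. Each initiation by $i$ adds $\eta Hg_i$ to its model.

Start from zero, and put $J=2W\eta H\varsigma\sqrt n$. The process is affine, so $x_{p+1}=A_px_p+y_p$, where $y_p$ is the expected result of running phase $p$ from the zero state. A group has at most $28mW$ core initiations per phase, and averaging does not increase the largest absolute value in the group. Therefore $\|y_p\|\le28mJ$ and $\|x_p\|\le28mJp$.

Averaging within groups preserves the inner product with $U_p$. Moreover, $g_iU_p(i)\ge0$ for every node $i$. Since $\|U_p\|_1\ge1/\|U_p\|_\infty\ge\sqrt{n/2}$,
\[
\langle y_p,U_p\rangle=W\eta H\sum_ig_iU_p(i)=2W\eta H\varsigma\cdot\tfrac14\|U_p\|_1\ge J/6 .
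\]
Combining these estimates with~\eqref{eq:approx} and~\eqref{eq:mode}, we find for large $m$ that
\[
\alpha_{p+1}\ge\alpha_p\cos\varphi-N^{-3}\|x_p\|+J/6-\varphi\|y_p\|\ge\alpha_p\cos\varphi+J/8 .
\]
It follows that $\alpha_p\ge0.84\,pJ/8\ge pJ/10$. After $k$ epochs we have $p=2Nk$, and so $\alpha_p\ge kB\eta H\varsigma\sqrt n/5$. Squaring completes the proof.
\end{proof}

\end{document}
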